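# The worst-case rank of principal component analysis for few-shot Gaussian process posteriors with RBF and Matérn priors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, the rank that principal component analysis for Gaussian process posteriors (GP-PCA) needs in the worst case to reach a small average Kullback–Leibler loss $\varepsilon$. GP-PCA has two dual forms, which fit an e-flat and an m-flat subspace. We consider tasks on $[0,1]^d$ with at most $n$ observations ($n\ge2$ fixed), outputs of bounded Mahalanobis norm, and noise precision $\beta\ge1$.

For the RBF kernel, the e-flat rank is of order $\Lambda(\beta/\varepsilon)^d$, where $\Lambda(t)=\log t/\log\log t$. The m-flat rank is of order $\Lambda(1/\varepsilon)^{2d}$, so it stays bounded as the noise vanishes.

For the Matérn kernel of smoothness $\nu$, put $\alpha=2\nu/d$. The e-flat rank is of order $(\beta/\varepsilon)^{1/\alpha}$. If the inputs within each task are a fixed distance apart, the m-flat rank is of order $\varepsilon^{-1/\alpha}\{\beta^{1/(\alpha(\alpha+1))}+\log^{1+1/\alpha}(1/\varepsilon)\}$. When $n>\nu+1$, this gain is impossible without separation. All bounds hold for both directions of the divergence.

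## 1 Introduction

In few-shot learning, each task supplies only a few observations, and a learner compensates by using structure shared among tasks. Ishibashi and Akaho (2021) proposed to find this structure by fitting a low-rank flat subspace to the Gaussian process (GP) posteriors of the tasks. Their method, GP-PCA, has two forms. GP-ePCA uses a subspace that is affine in the natural parameters, and GP-mPCA uses one that is affine in the moments. They reduce the fitting problem to a finite-dimensional one when the prior is shared, remark that the reduction applies to both forms, and implement GP-ePCA.

We focus on the rank, which is the number of coefficients that describe one task. Ishibashi and Akaho examine its effect by experiment. We ask how small it can be for a prescribed Kullback–Leibler (KL) loss, whatever algorithm chooses the subspace.

The theory of sparse GPs does not answer this question. It counts the directions of function space that an approximation modifies, whereas a single basis element of a flat subspace may modify all of them. Lower bounds for inducing variables therefore do not bound the rank.

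We prove matching upper and lower bounds for RBF and Matérn priors, for tasks with a bounded number of observations and bounded signal. The two forms turn out to be very different. Table 1 shows the growth of the rank with the noise precision $\beta$. The lower bound for GP-ePCA already holds when every task observes the value zero at one input, so the rank is spent entirely on recording input locations. GP-mPCA can record them far more cheaply.

**Table 1.** Order of the worst-case rank for $d=1$, fixed small loss and $\beta\to\infty$. The Matérn entries for GP-mPCA assume separated inputs within each task.

| Kernel | GP-ePCA | GP-mPCA |
|---|---|---|
| Matérn, $\nu=1/2$ | $\beta$ | $\beta^{1/2}$ |
| Matérn, $\nu=3/2$ | $\beta^{1/3}$ | $\beta^{1/12}$ |
| Matérn, $\nu=5/2$ | $\beta^{1/5}$ | $\beta^{1/30}$ |
| RBF | $\log\beta/\log\log\beta$ | $1$ |

Section 2 describes the model, the known bounds and our approach. Section 3 sets up coordinates. Section 4 states the theorems and derives them from five lemmas. Section 5 constructs the m-flat subspaces, and Section 6 concludes. The remaining proofs are in the appendices.

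## 2 Conventional approximation of GP posteriors and our approach

### 2.1 Gaussian process (GP)

Let $f$ be a centered GP on $\mathcal X=[0,1]^d$ with kernel $k$ and $k(x,x)=1$. The kernel is either the RBF kernel $\exp(-|x-x'|^2/2l^2)$ or a Matérn kernel with smoothness $\nu>0$ and any fixed length scale. Observations have independent Gaussian noise of variance $\beta^{-1}\le1$.

Fix an integer $n\ge2$ and numbers $S>0$ and $\delta\in[0,1/2]$. A *task* $(X,y)$ consists of at most $n$ distinct inputs, at mutual distances at least $\delta$, and outputs satisfying
$$y^{\mathsf T}(K+\beta^{-1}\mathbf I)^{-1}y\le S,\qquad K=k(X,X).\tag{1}$$
We call the left side the *signal*. Under the GP model it is chi-squared with at most $n$ degrees of freedom, for every $\beta$. Inputs of different tasks may be arbitrarily close, and $\delta=0$ imposes no separation.

Positive constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $k,d,n,S,\delta$. They never depend on $\beta$, $\varepsilon$, or the numbers of tasks and test inputs. We write $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product.

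### 2.2 Conventional approximation bounds

Sparse GPs summarize a posterior by inducing variables (Titsias, 2009). Burt et al. (2020) give upper and lower bounds on the number needed for a small KL divergence. Xun (2026) characterizes the divergence for a given inducing span within a factor of two. Optimal low-rank updates of a single posterior covariance are also known (Spantini et al., 2015; Carere and Lie, 2024).

If all tasks share $M$ inducing variables, their approximate posteriors lie in a family of dimension $M(M+3)/2$ that is both e-flat and m-flat. These results thus give the same rank bound for both forms of GP-PCA, and that bound grows with $\beta$. We know of no earlier lower bound on the rank, and of no earlier separation between the two forms.

### 2.3 Our approach

Whiten the prior, and let $\phi$ be the unit feature vector of a single input. The posterior precision is $\mathbf I+\beta\phi\phi^{\mathsf T}$. An e-flat subspace with loss $\varepsilon$ must reproduce the whole matrix $\phi\phi^{\mathsf T}$, up to scale, with accuracy $\sqrt{\varepsilon/\beta}$.

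The posterior covariance is $\mathbf I-\frac{\beta}{1+\beta}\phi\phi^{\mathsf T}$. An m-flat subspace needs this matrix only with accuracy $\sqrt\varepsilon$. Higher accuracy is required only for its action on the one vector $\phi$.

We meet that requirement with a recurrence that computes the high-order coordinates of $\phi$ from lower ones. The recurrence has few parameters and a small Frobenius norm, so it can be built into the covariance at little cost in rank or divergence.

## 3 Flat subspaces of GP posteriors

### 3.1 Coordinates and divergences

A nondegenerate Gaussian $\mathcal N(\mu,\Sigma)$ has e-coordinates $(\Sigma^{-1}\mu,\Sigma^{-1})$, where we omit the usual factor $-1/2$, and m-coordinates $(\mu,\Sigma+\mu\mu^{\mathsf T})$. An *e-flat subspace of rank at most $L$* consists of the nondegenerate Gaussians whose e-coordinates lie in a given affine space of dimension at most $L$. An m-flat subspace is defined likewise.

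Invertible linear changes of variable preserve both notions. Marginalization is linear in the m-coordinates and does not increase KL divergence. We write $D^+(p,q)$ for the sum, and $D^-(p,q)$ for the minimum, of $D_{\rm KL}[p\|q]$ and $D_{\rm KL}[q\|p]$.

### 3.2 Feature representation

We write $k(x,x')=\langle\phi(x),\phi(x')\rangle$ in a real Hilbert space $\mathcal H$. For the RBF kernel, take
$$\phi(x)_j=e^{-|z|^2/2}\,z^j/\sqrt{j!},\qquad z=x/l,\quad j\in\mathbb N_0^d .$$
For the Matérn kernel, Appendix B.1 provides a period $T\ge2$ and weights $\lambda_j=\lambda_{-j}$ such that we can take
$$\phi(x)_j=\sqrt{\lambda_j}\,e^{\mathrm i j\cdot z},\qquad z=2\pi x/T,\quad j\in\mathbb Z^d,\qquad \lambda_j\asymp\langle j\rangle^{-2\nu-d},\tag{2}$$
where $\langle j\rangle=1+|j|_\infty$. Here $\mathcal H$ consists of the square-summable sequences with $u_{-j}=\bar u_j$. Its operators are complex matrices with $A_{-j,-j'}=\overline{A_{jj'}}$, and $\mathsf T$ denotes the adjoint.

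Let $V_m$ be the subspace supported on $|j|_\infty\le m$, and let $\Pi_m$ be its orthogonal projector.

**Lemma 1.** *Let $m\ge1$ and $g\ge2$ be integers.*

*(a) The space $V_m$ and the space $W_m=\operatorname{span}\{\Pi_m\phi(x)\phi(x)^{\mathsf T}\Pi_m:x\in\mathcal X\}$ have dimension $\lesssim m^d$.*

*(b) We have $|\phi(x)-\Pi_m\phi(x)|^2\le\tau(m)$, where $\tau(m)=C^m/m!$ (RBF) or $\tau(m)=Cm^{-2\nu}$ (Matérn).*

*(c) Let $X^{(g)}=\mathcal X\cap g^{-1}\mathbb Z^d$ (RBF) or $X^{(g)}=\mathcal X\cap(T/g)\mathbb Z^d$ (Matérn). This grid has $\asymp g^d$ points. The least eigenvalue of its kernel matrix is at least $g^{-Cg}$ (RBF) or $cg^{-2\nu}$ (Matérn).*

*Proof.* See Appendix B.1. ∎

Let $X_*\subset\mathcal X$ be a finite set containing all training inputs and any test inputs. Put $\mathcal H_*=\operatorname{span}\phi(X_*)$, with projector $\Pi_*$. Both kernels are strictly positive definite, so $f(x)=\langle\phi(x),\mathbf u\rangle$ identifies $f(X_*)$ linearly and bijectively with $\mathbf u\sim\mathcal N(0,\mathbf I)$ in $\mathcal H_*$.

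We may also take $\mathbf u$ in a larger finite-dimensional space $\mathcal H'\supset\mathcal H_*$ and marginalize afterwards. Let $\Phi$ have the features of a task as columns. Its posterior $p=\mathcal N(\mu,\Sigma)$ on $\mathcal H'$ satisfies
$$\Sigma^{-1}=\mathbf I+\beta\Phi\Phi^{\mathsf T},\qquad \mu=\Phi\omega,\qquad \omega=(K+\beta^{-1}\mathbf I)^{-1}y=\beta(y-\Phi^{\mathsf T}\mu).$$
The signal equals $|\mu|^2+\beta^{-1}|\omega|^2$. Consequently,
$$|\mu|^2\le S,\quad|\omega|^2\le\beta S,\quad\Sigma\preceq\mathbf I,\quad\|\Sigma-\mathbf I\|_F^2\le n,\quad\|\Sigma^{1/2}\Phi\|_{\rm op}\le\beta^{-1/2}.\tag{3}$$

**Lemma 2.** *Let $\Omega$ be a symmetric operator on $\mathcal H'$, and let $\tilde\Phi$ have columns in $\mathcal H'$. Suppose that*
$$\eta^2:=\|\Omega-\mathbf I\|_F^2+\beta\|\tilde\Phi-\Phi\|_F^2\le10^{-2}.$$
*Let $q$ be the posterior obtained from the same $y$ and $\beta$, with prior $\mathcal N(0,\Omega)$ and features $\tilde\Phi$. Then $D^+(p,q)\lesssim\eta^2$.*

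*Proof.* See Appendix B.2. ∎

## 4 The rank of GP-PCA

### 4.1 Definition of the required rank

**Definition 1.** A *collection* is a finite list of $I$ tasks together with a set $X_*$ as above. Let $p_1,\dots,p_I$ be their posteriors for $f(X_*)$. The number $R_e(\varepsilon,\beta)$ is the least $L$ such that every collection admits $q_1,\dots,q_I$ in one e-flat subspace of rank at most $L$ with
$$\frac1I\sum_{i=1}^ID_{\rm KL}[p_i\|q_i]\le\varepsilon .$$
The number $R_m(\varepsilon,\beta)$ is defined with an m-flat subspace and $D_{\rm KL}[q_i\|p_i]$.

These losses are the objectives of GP-ePCA and GP-mPCA, divided by $I$. Recall that $\Lambda(t)=\log t/\log\log t$. In all statements below, $\beta\ge1$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small constant.

**Theorem 1.** *For the RBF kernel and every $\delta\in[0,1/2]$,*
$$R_e(\varepsilon,\beta)\asymp\Lambda(\beta/\varepsilon)^d,\qquad R_m(\varepsilon,\beta)\asymp\Lambda(1/\varepsilon)^{2d}.$$

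**Theorem 2.** *For the Matérn kernel, let $\alpha=2\nu/d$. For every $\delta\in[0,1/2]$,*
$$R_e(\varepsilon,\beta)\asymp(\beta/\varepsilon)^{1/\alpha}.$$
*If also $\delta>0$, then*
$$R_m(\varepsilon,\beta)\asymp\varepsilon^{-1/\alpha}\Big\{\beta^{\frac1{\alpha(\alpha+1)}}+\log^{1+1/\alpha}(1/\varepsilon)\Big\}.$$

The last assumption cannot be dropped in general.

**Proposition 1.** *For the Matérn kernel with $\delta=0$ and $n>\nu+1$, we have $R_m(\varepsilon,\beta)\gtrsim(\beta/\varepsilon)^{1/\alpha}$.*

We prove the upper bounds with $D^+(p_i,q_i)\le\varepsilon$ for every task. We prove the lower bounds for every choice of $X_*$, assuming only
$$\frac1I\sum_iD^-(p_i,q_i)\le\varepsilon.\tag{4}$$
The gap between the two forms therefore comes from the type of subspace, and it persists if both use the same direction of the divergence.

### 4.2 Proof of Theorems 1 and 2

The argument has three parts.

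- (S1) Truncating the features gives an e-flat subspace of optimal order.
- (S2) Adding a recurrence gives an m-flat subspace of the stated rank.
- (S3) Tasks with two inputs force the $\beta$-independent part of $R_m$, and tasks with one input force the remaining Matérn term.

**Lemma 3.** *If $\beta\tau(m)\le c\varepsilon$, then $R_e\lesssim m^d$.*

*Proof.* See Appendix B.3. ∎

**Lemma 4.** *If some $N$ inputs have kernel matrix $K\succeq C(\varepsilon/\beta)\mathbf I$, then $R_e+1\ge N/4$.*

*Proof.* See Appendix B.4. ∎

**Lemma 5.** *The upper bounds on $R_m$ in Theorems 1 and 2 hold.*

*Proof.* See Section 5. ∎

**Lemma 6.** *For the RBF kernel, $R_m\gtrsim\Lambda(1/\varepsilon)^{2d}$. For the Matérn kernel, $R_m\gtrsim\varepsilon^{-1/\alpha}\log^{1+1/\alpha}(1/\varepsilon)$.*

*Proof.* See Appendix B.5. ∎

**Lemma 7.** *For the Matérn kernel, $R_m\gtrsim\varepsilon^{-1/\alpha}\beta^{1/(\alpha(\alpha+1))}$.*

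*Proof.* See Appendix B.6. ∎

By Lemma 1, the hypotheses of Lemmas 3 and 4 hold for some $m$ and some grid $X^{(g)}$ with $m\asymp g\asymp\Lambda(\beta/\varepsilon)$ in the RBF case. In the Matérn case they hold with $m\asymp g\asymp(\beta/\varepsilon)^{1/(2\nu)}$. This gives (S1) and both formulas for $R_e$. Lemma 5 gives (S2). Lemmas 6 and 7 give (S3), since the larger of two terms is at least half their sum. Theorems 1 and 2 follow. Proposition 1 is proved in Appendix B.7.

## 5 Construction of the m-flat subspaces

### 5.1 Building a recurrence into the covariance

Fix integers $m<M$, common to all tasks, and work in $\mathcal H'=V_M+\mathcal H_*$. For a task put
$$\tilde\Phi=\Pi_M\Phi,\qquad\Psi=\Pi_m\Phi .$$

**Lemma 8.** *Suppose that $\Omega\succ0$ and $\Omega\tilde\Phi=\Psi$. The posterior with prior $\mathcal N(0,\Omega)$ and features $\tilde\Phi$ has m-coordinates*
$$(\Psi\tilde\omega,\ \Omega+\Psi G\Psi^{\mathsf T}),$$
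*where $\tilde\omega=(\Psi^{\mathsf T}\Psi+\beta^{-1}\mathbf I)^{-1}y$ and $G=\tilde\omega\tilde\omega^{\mathsf T}-(\Psi^{\mathsf T}\Psi+\beta^{-1}\mathbf I)^{-1}$.*

*Proof.* In this model, $\operatorname{Cov}(\mathbf u,y)=\Omega\tilde\Phi=\Psi$. Also $\operatorname{Cov}(y)=\tilde\Phi^{\mathsf T}\Psi+\beta^{-1}\mathbf I=\Psi^{\mathsf T}\Psi+\beta^{-1}\mathbf I$. Apply Gaussian conditioning. ∎

We call an operator $B$ on $V_M$, extended by zero, a *recurrence* for the task if
$$\Pi_mB=0,\qquad B\tilde\Phi=\tilde\Phi-\Psi.$$
Given a recurrence, set
$$\Omega=(\mathbf I-B)^{\mathsf T}(\mathbf I-B).$$
Since $B^{\mathsf T}\Pi_m=0$, we have $\Omega\tilde\Phi=(\mathbf I-B)^{\mathsf T}\Psi=\Psi$. Moreover, $\|\Omega-\mathbf I\|_F\le3\|B\|_F$ when $\|B\|_F\le1$. By Lemma 2, the distribution $q$ of Lemma 8 satisfies
$$D^+(p,q)\lesssim\|B\|_F^2+\beta\tau(M)\tag{5}$$
whenever the right side is small enough.

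It remains to find small recurrences for which the m-coordinates span few dimensions as the task varies. Marginalizing to $\mathcal H_*$ then increases neither the rank nor the loss.

### 5.2 RBF kernel

Let $m\ge n+d+1$, and let $z^{(r)}$ denote the rescaled inputs of the task. For each coordinate $a$, divide $t^m$ by the polynomial $\prod_r(t-z^{(r)}_a)$, and write the remainder as $\sum_{s=0}^{n-1}w_{a,s}t^s$. Then
$$z_a^m=\sum_sw_{a,s}z_a^s\quad\text{at every input of the task}.\tag{6}$$
Multiplication by $t$ modulo this polynomial is given by its companion matrix, whose entries are bounded. Hence $|w_{a,s}|\le C^m$, however close the inputs are.

For $m<|j|_\infty\le M$, let $a$ be the first coordinate with $j_a=|j|_\infty$, and let $e_a$ be the corresponding unit vector. Define
$$B_{j,\;j-(m-s)e_a}=w_{a,s}\sqrt{\frac{(j_a-m+s)!}{j_a!}},\qquad0\le s<n,$$
and set all other entries to zero. By (6), $B$ is a recurrence.

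There are at most $d(u+1)^{d-1}$ indices with $|j|_\infty=u$. For $u>m$,
$$\frac{u!}{(u-m+n)!}\ge u(u-1)\cdots(u-d)\cdot(m-n-d-1)!.$$
Therefore
$$\|B\|_F^2\le\frac{C^m}{(m-n-d-1)!}\sum_{u>m}\frac{(u+1)^{d-1}}{u(u-1)\cdots(u-d)}\le\frac{(C')^m}{m!}.$$
This bound does not depend on $M$.

The matrix $B$ is a fixed linear function of the $nd$ numbers $w_{a,s}$. Thus $\Omega$ lies in a task-independent space of dimension at most $(nd+1)^2$. The other terms in Lemma 8 are a vector in $V_m$ and an operator on $V_m$. The total rank is $\lesssim m^{2d}$, again independently of $M$.

Choose $m\asymp\Lambda(1/\varepsilon)$ with $\|B\|_F^2\le c\varepsilon$. Then choose $M$ with $\beta\tau(M)\le c\varepsilon$. Inequality (5) proves Lemma 5 for the RBF kernel.

### 5.3 Matérn kernel

Assume $\delta>0$ and $m\ge n$. Let $U$ be the least positive integer with $2^{2\nu U}\ge\beta$, and put $M=2^Um$. Then
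$$\beta\tau(M)\lesssim m^{-2\nu},\qquad2^{dU}\asymp\beta^{1/\alpha}.\tag{7}$$

**Step 1: interpolation.** Put $\varrho(z)=\sum_a(1-\cos z_a)$ and
$$b_r(z)=\prod_{r'\ne r}\frac{\varrho(z-z^{(r')})}{\varrho(z^{(r)}-z^{(r')})}.$$
The real trigonometric polynomial $b_r$ equals one at $z^{(r)}$ and zero at the other inputs. Its frequencies satisfy $|s|_\infty\le n$. Its coefficients are bounded, because the differences $z^{(r)}-z^{(r')}$ lie in $[-\pi,\pi]^d$ and have length at least $2\pi\delta/T$.

For $t\in\mathbb Z^d$, define $w_s(t)$ by
$$\sum_{|s|_\infty\le n}w_s(t)e^{\mathrm is\cdot z}=\sum_re^{\mathrm it\cdot z^{(r)}}b_r(z).\tag{8}$$
This polynomial equals $e^{\mathrm it\cdot z}$ at every input of the task. We have $|w_s(t)|\lesssim1$ and $w_{-s}(-t)=\overline{w_s(t)}$.

**Step 2: the recurrence.** Let $\theta=2\nu/(2\nu+d)=\alpha/(\alpha+1)$. For $u=1,\dots,U$, define the $u$th shell by $2^{u-1}m<|j|_\infty\le2^um$, and set
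$$h_u=\big\lceil2^{\theta u-(1-\theta)(U-u)/2}\big\rceil\in[1,2^u].$$
For $j$ in this shell, obtain the *shift* $t(j)$ by rounding each coordinate toward zero to a multiple of $h_u$. Define
$$B_{j,\;j-t(j)+s}=w_s(t(j))\sqrt{\frac{\lambda_j}{\lambda_{j-t(j)+s}}},\qquad|s|_\infty\le n,$$
and set all other entries to zero.

The column indices have sup norm at most $h_u-1+n\le M$. Since $t(-j)=-t(j)$, the matrix defines a real operator on $V_M$. By (8), it is a recurrence.

By (2), each row in shell $u$ has squared norm $\lesssim(h_u/(2^um))^{2\nu+d}$. The shell has $\lesssim(2^um)^d$ rows. Hence
$$\|B\|_F^2\lesssim m^{-2\nu}\sum_{u=1}^U2^{-2\nu u}h_u^{2\nu+d}\lesssim m^{-2\nu}\sum_{u=1}^U\big(2^{-2\nu u}+2^{-d(U-u)/2}\big)\lesssim m^{-2\nu}.\tag{9}$$
The number $N_{\rm sh}$ of distinct shifts satisfies
$$N_{\rm sh}\lesssim\sum_{u=1}^U\Big(\frac{2^um}{h_u}\Big)^d\le m^d\sum_{u=1}^U2^{d(1-\theta)(U+u)/2}\lesssim m^d\,2^{dU/(\alpha+1)}\asymp m^d\beta^{\frac1{\alpha(\alpha+1)}}.\tag{10}$$

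Each row of $B$ uses only one shift, and $B^{\mathsf T}B$ is the sum of the outer products of the rows. Thus $\Omega-\mathbf I$ is a linear combination of task-independent matrices, with coefficients $w_s(t)$, $\overline{w_s(t)}$ and $\overline{w_s(t)}w_{s'}(t)$. No product involves two different shifts. It follows that $\Omega$ lies in a task-independent real space of dimension $\lesssim N_{\rm sh}$.

**Step 3: the low-order block.** Keeping all entries of $Y=\Psi G\Psi^{\mathsf T}$ would cost order $m^{2d}$ dimensions. We remove most of them while preserving the hypothesis of Lemma 8.

Each $b_r(z)$ equals $\langle a_r,\phi(x)\rangle$ for some $a_r\in V_n$ with $|a_r|\lesssim1$. The matrix $A$ with columns $a_r$ satisfies $A^{\mathsf T}\tilde\Phi=A^{\mathsf T}\Psi=\mathbf I$. Hence $\Psi^{\mathsf T}\Psi\succeq c\mathbf I$. Condition (1) gives $|y|^2\le(n+1)S$. So $G$ is bounded, and $|Y_{jj'}|^2\lesssim\lambda_j\lambda_{j'}$.

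For $Q\ge2$, consider the hyperbolic cross $\mathcal C_Q=\{(j,j'):\langle j\rangle^d\langle j'\rangle^d\le Q\}$. Counting first over $j'$, and then summing over dyadic multiples of $Q$, gives
$$|\mathcal C_Q|\asymp\sum_{\langle j\rangle^d\le Q}\frac Q{\langle j\rangle^d}\asymp Q\log Q,\qquad\sum_{(j,j')\notin\mathcal C_Q}\lambda_j\lambda_{j'}\lesssim Q^{-\alpha}\log Q.\tag{11}$$
Let $\Delta_0$ be the part of $Y$ outside $\mathcal C_Q$, and put
$$\Delta=(\mathbf I-A\Psi^{\mathsf T})\,\Delta_0\,(\mathbf I-\Psi A^{\mathsf T}).$$
This symmetric operator has three properties.

- By (11), $\|\Delta\|_F^2\lesssim Q^{-\alpha}\log Q$.
- We have $\Delta\tilde\Phi=0$, because $(\mathbf I-\Psi A^{\mathsf T})\tilde\Phi=\tilde\Phi-\Psi$ has columns orthogonal to $V_m$.
- Every nonzero entry of $\Delta-\Delta_0$ has both indices of sup norm at most $m$, and one of sup norm at most $n$. There are $\lesssim m^d$ such positions.

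Now use the prior covariance $\Omega-\Delta$, which still maps $\tilde\Phi$ to $\Psi$. Lemma 8 gives a distribution $q$ with mean in $V_m$ and second moment
$$\Omega+(Y-\Delta_0)+(\Delta_0-\Delta).$$
By (10) and (11), these distributions lie in an m-flat subspace of rank
$$\lesssim m^d\beta^{\frac1{\alpha(\alpha+1)}}+Q\log Q.$$
Lemma 2, together with (7) and (9), gives $D^+(p,q)\lesssim m^{-2\nu}+Q^{-\alpha}\log Q$ for large $m$ and $Q$. Take
$$m\asymp\varepsilon^{-1/(2\nu)},\qquad Q\asymp\big(\varepsilon^{-1}\log(1/\varepsilon)\big)^{1/\alpha},$$
with large enough constants. This completes the proof of Lemma 5. ∎

### 5.4 Related works

PCA in natural parameters is due to Collins et al. (2001), and the dual pair e-PCA and m-PCA to Akaho (2004). Our ranks are analogues of inverse Kolmogorov widths (Pinkus, 1985), with a divergence in place of a norm. Lemmas 4 and 6 reduce to the classical spectral bound for such widths. Lemma 7 needs a different argument, because high accuracy is required only on a task-dependent vector.

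Young (2026) gives upper bounds on the truncation error of neural processes in terms of their representation dimension. These concern pointwise predictions and an encoder–decoder model. Like Lemma 3, they rest on the standard idea of truncating a feature expansion.

Several of our tools are borrowed. The smooth periodization of the Matérn kernel follows Bachmayr et al. (2018). Eigenvalue bounds like Lemma 1(c) are classical (Schaback, 1995), as is the hyperbolic cross (Dũng et al., 2018). Identities (6) and (8) are of the kind used in Prony's method and annihilating filters (Vetterli et al., 2002). Small spaces of matrices whose members nearly annihilate prescribed vectors also occur as dual certificates in phase retrieval (Candès and Li, 2014).

## 6 Conclusion

We determined the worst-case rank of GP-ePCA and GP-mPCA for few-shot tasks with bounded signal under RBF and Matérn priors, assuming separated inputs in the Matérn m-flat case. At fixed loss and vanishing noise, the m-flat rank is bounded for the RBF kernel and polynomially smaller than the e-flat rank for the Matérn kernel. At fixed noise and vanishing loss, the e-flat rank is the smaller one.

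The saving is in the number of coefficients per task, and the shared basis matrices still grow with $\beta$. The theorems concern the optimum of the GP-PCA objective. They make no claim about the convergence of gradient descent or about prediction error, and particular collections may need a smaller rank. We have not determined how the constants depend on $n$ and $\delta$.

## Appendix A: Gaussian and matrix lemmas

For $p=\mathcal N(\mu,\Sigma)$ and $q=\mathcal N(\mu',\Sigma')$, write
$$\Gamma=\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}-\mathbf I,\qquad\Gamma'=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-\mathbf I,\qquad v=\Sigma^{-1/2}(\mu'-\mu).$$

**Lemma 9.** *(a) If $\|\Gamma\|_F\le1/2$, then $D^+(p,q)\lesssim\|\Gamma\|_F^2+|v|^2$.*

*(b) There is an absolute constant $c_0>0$ such that $D^-(p,q)\le c_0$ implies $\|\Gamma\|_F^2+\|\Gamma'\|_F^2+|v|^2\lesssim D^-(p,q)$.*

*Proof.* Let $t_j$ be the eigenvalues of $\mathbf I+\Gamma=(\mathbf I+\Gamma')^{-1}$. Then
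$$2D_{\rm KL}[p\|q]=\sum_j(t_j-1-\log t_j)+v^{\mathsf T}(\mathbf I+\Gamma)v,$$
$$2D_{\rm KL}[q\|p]=\sum_j(t_j^{-1}-1+\log t_j)+|v|^2.$$
On $[1/2,2]$, both summands are comparable to $(t_j-1)^2$ and to $(t_j^{-1}-1)^2$. Outside this interval they are bounded below by a positive constant. ∎

**Lemma 10.** *Let $v_1,\dots,v_N$ lie in a real or complex Hilbert space, and let $\mathcal U$ be a finite-dimensional subspace with projector $P_{\mathcal U}$.*

*(a) If their Gram matrix has at least $N'$ eigenvalues $\ge\lambda>0$, then $\sum_i\operatorname{dist}(v_i,\mathcal U)^2\ge(N'-\dim\mathcal U)\lambda$.*

*(b) If their Gram matrix is $\preceq\lambda\mathbf I$, then $\sum_i|P_{\mathcal U}v_i|^2\le\lambda\dim\mathcal U$.*

*(c) If $a\mathbf I\preceq K_1\preceq b\mathbf I$ and $K_2\succeq0$, then $a\operatorname{diag}K_2\preceq K_1\circ K_2\preceq b\operatorname{diag}K_2$.*

*Proof.* The operator $\sum_iv_iv_i^{\mathsf T}$ has the same nonzero eigenvalues as the Gram matrix. Its trace against $P_{\mathcal U}$ is at most the sum of its $\dim\mathcal U$ largest eigenvalues. This gives (a) and (b). Part (c) is the Schur product theorem applied to $K_1-a\mathbf I$ and $b\mathbf I-K_1$. ∎

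**Lemma 11.** *Let $p_i=\mathcal N(\mu_i,\Sigma_i)$ be task posteriors on $\mathcal H_*$, and put $\zeta_i=(\mu_i,\Sigma_i+\mu_i\mu_i^{\mathsf T}-\mathbf I)$. If the $q_i$ lie in an m-flat subspace of rank at most $L$, there is a linear space $\mathcal U$ of dimension at most $L+1$ with*
$$\operatorname{dist}(\zeta_i,\mathcal U)^2\lesssim D^-(p_i,q_i)\quad\text{for all }i.$$
*Distance is measured in the Euclidean and Frobenius norms.*

*Proof.* Let $\mathcal U$ be spanned by the m-coordinates of the $q_i$ minus $(0,\mathbf I)$. By (3), $|\mu'-\mu|\le|v|$, $\|\Sigma'-\Sigma\|_F\le\|\Gamma'\|_F$ and $|\mu|\lesssim1$. So Lemma 9(b) gives the claim when $D^-\le c_0$. Otherwise use $0\in\mathcal U$ and $|\zeta_i|\lesssim1$, which also follows from (3). ∎

## Appendix B: Proofs of the lemmas and of Proposition 1

In the lower bounds, $L$ is the rank of a subspace satisfying (4). Operators on $\mathcal H_*$ are extended by zero to $\mathcal H$ when needed. Each bound on $L+1$ becomes large when $\varepsilon_0$ is small, so it gives a bound of the same order on $L$.

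### B.1 Proof of (2) and Lemma 1

Write the Matérn kernel as $\kappa(x-x')$. Its Fourier transform is $\asymp(1+|\xi|)^{-2\nu-d}$. The function $\kappa$ is smooth away from zero, and all its derivatives decay exponentially at infinity.

Let $\chi$ be even, smooth, compactly supported and equal to one on the unit ball. Put $\kappa_R=\kappa\,\chi(\cdot/R)$. As $R\to\infty$, $\kappa-\kappa_R$ tends to zero in the Schwartz topology, and so does its Fourier transform. For a large fixed $R\ge\sqrt d$, we thus have $\hat\kappa_R\asymp(1+|\xi|)^{-2\nu-d}$, and $\kappa_R=\kappa$ on $[-1,1]^d$.

Periodize $\kappa_R$ with a period $T\ge2$ so large that the other translates vanish on $[-1,1]^d$. The Fourier coefficients $\lambda_j=T^{-d}\hat\kappa_R(2\pi j/T)$ are summable and give (2).

**(a)** The bound for $V_m$ is immediate. The entries of $\phi\phi^{\mathsf T}$ depend on $x$ only through $e^{-|z|^2}z^{j+j'}$ (RBF) or $e^{\mathrm i(j-j')\cdot z}$ (Matérn). On $V_m$ there are $\lesssim m^d$ such functions.

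**(b)** For the Matérn kernel, sum (2) over $|j|_\infty>m$. For the RBF kernel, the numbers $\phi(x)_j^2$ form a product of Poisson distributions with means $z_a^2$. The tail is therefore at most $\sum_az_a^{2(m+1)}/(m+1)!$.

**(c)** In the Matérn case, the matrix is a principal submatrix of the periodic kernel matrix on the full grid $\mathbb Z_g^d$. That matrix is circulant, with eigenvalues
$$g^d\sum_{j\equiv j_0\ (\mathrm{mod}\ g)}\lambda_j\gtrsim g^{-2\nu}.$$

In the RBF case, the matrix is a $d$-fold Kronecker power, so it suffices to take $d=1$. Keeping only the features $j\le g$ decreases it in the semidefinite order. The resulting square feature matrix is the Vandermonde matrix of $0,1/g,\dots,1$, multiplied on each side by a diagonal matrix with entries at least $g^{-Cg}$. The inverse Vandermonde matrix consists of coefficients of Lagrange polynomials, each of size at most $(2g)^g$. The bound follows. ∎

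### B.2 Proof of Lemma 2

Put $E=\tilde\Phi-\Phi$ and $Z=\Omega^{-1}-\mathbf I$, so that $\|Z\|_F\le2\eta$. Then
$$\Sigma'^{-1}-\Sigma^{-1}=Z+\beta(E\Phi^{\mathsf T}+\Phi E^{\mathsf T}+EE^{\mathsf T}).$$
By (3), $\|\Gamma\|_F\le4\eta+\eta^2\le5\eta\le1/2$. For the mean,
$$\Sigma'^{-1}(\mu'-\mu)=\beta\tilde\Phi(y-\tilde\Phi^{\mathsf T}\mu)-\mu-Z\mu=E\omega-\beta\tilde\Phi E^{\mathsf T}\mu-Z\mu.$$
Multiply by $\Sigma^{1/2}$. Using (3) and $\|\Sigma^{1/2}\tilde\Phi\|_{\rm op}\le(1+\eta)\beta^{-1/2}$, we obtain $|(\mathbf I+\Gamma)v|\le5\eta\sqrt S$. Lemma 9(a) completes the proof. ∎

### B.3 Proof of Lemma 3

Apply Lemma 2 on $\mathcal H_*$, with $\Omega=\mathbf I$ and $\tilde\Phi=\Pi_*\Pi_m\Phi$. Since $\Pi_*\Phi=\Phi$, we have $\eta^2\le n\beta\tau(m)$. The e-coordinates of $q$ are $(\beta\tilde\Phi y,\mathbf I+\beta\tilde\Phi\tilde\Phi^{\mathsf T})$. They lie in $\Pi_*V_m\times(\mathbf I+\Pi_*W_m\Pi_*)$, which has dimension $\lesssim m^d$. ∎

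### B.4 Proof of Lemma 4

Use the $N$ tasks $(\{x_i\},0)$, and write $\phi_i=\phi(x_i)$. By (4), a set $\mathcal G$ of at least $N/2$ tasks has $D^-(p_i,q_i)\le2\varepsilon$. For these tasks, Lemma 9(b) gives $\|\Gamma_i\|_F^2\lesssim\varepsilon$.

We have $\Sigma_i^{-1/2}=\mathbf I+s\phi_i\phi_i^{\mathsf T}$ with $s=\sqrt{1+\beta}-1\le\sqrt\beta$. Hence
$$\frac{\Sigma_i'^{-1}-\mathbf I}\beta=\Big(1+\frac{s^2}\beta\phi_i^{\mathsf T}\Gamma_i\phi_i\Big)\phi_i\phi_i^{\mathsf T}+\frac{\Gamma_i+s\phi_i\phi_i^{\mathsf T}\Gamma_i+s\Gamma_i\phi_i\phi_i^{\mathsf T}}\beta.$$
The left sides span a space $\mathcal U$ of dimension at most $L+1$. For $i\in\mathcal G$, the scalar in parentheses is at least $1/2$, and the last term has norm at most $3\beta^{-1/2}\|\Gamma_i\|_F$. Thus
$$\operatorname{dist}(\phi_i\phi_i^{\mathsf T},\mathcal U)^2\lesssim\varepsilon/\beta\qquad(i\in\mathcal G).$$
The operators $\phi_i\phi_i^{\mathsf T}$ have Gram matrix $K\circ K$, which is $\succeq C(\varepsilon/\beta)\mathbf I$ by Lemma 10(c). For large $C$, Lemma 10(a) forces $L+1\ge|\mathcal G|/2\ge N/4$. ∎

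### B.5 Proof of Lemma 6

Let $X_1,X_2\subset\mathcal X$ be finite sets at distance at least $1/2$. For each $(x,x')\in X_1\times X_2$, take the two tasks with inputs $x,x'$ and outputs
$$y=(K+\beta^{-1}\mathbf I)\omega,\qquad\omega=\sqrt{S/6}\,(1,\pm1)^{\mathsf T}.$$
Both satisfy (1). Their second moments differ by $(S/3)Z_{xx'}$, where
$$Z_{xx'}=\phi(x)\phi(x')^{\mathsf T}+\phi(x')\phi(x)^{\mathsf T}.$$
Lemma 11 and (4) give a space $\mathcal U$ of operators, of dimension at most $L+1$, with
$$\frac1{|X_1||X_2|}\sum_{x,x'}\operatorname{dist}(Z_{xx'},\mathcal U)^2\lesssim\varepsilon.\tag{12}$$

**RBF kernel.** Let $X_1$ and $X_2$ be the parts of $X^{(g)}$ with first coordinate at most $1/4$ and at least $3/4$. Over all pairs of grid points, the operators $\phi(x)\phi(x')^{\mathsf T}$ have as Gram matrix the Kronecker square of the kernel matrix. The $Z_{xx'}$ are sums of disjoint pairs of these operators. Their Gram matrix is therefore $\succeq g^{-2Cg}\mathbf I$.

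Choose $g\asymp\Lambda(1/\varepsilon)$ so that $g^{-2Cg}$ exceeds a large multiple of $\varepsilon$. Then (12) and Lemma 10(a) give $L+1\ge|X_1||X_2|/2\gtrsim g^{2d}$.

**Matérn kernel.** Fix an integer $b\ge4T$. For large $Q$ and an integer $g>2Q$, put
$$X_1=\frac T{bg}\{0,\dots,g-1\}^d,\qquad X_2=X_1+\tfrac34e_1.$$
The entry $(bj,-bj')$ of $Z_{xx'}$ is
$$\sqrt{\lambda_{bj}\lambda_{bj'}}\,\big(e^{\mathrm ib(j\cdot z+j'\cdot z')}+e^{\mathrm ib(j'\cdot z+j\cdot z')}\big).$$
Identify $X_1\times X_2$ with $\mathbb Z_g^{2d}$. Up to constant phases, the two exponentials are the characters indexed by $(j,j')$ and $(j',j)$.

Keep the entries with $(j,j')\in\mathcal C_Q$ and $j$ lexicographically smaller than $j'$. By (11), there are $N'\asymp Q\log Q$ of them. All characters involved are distinct because $g>2Q$. These entries are thus orthogonal functions of $(x,x')$, each with mean square $2\lambda_{bj}\lambda_{bj'}\gtrsim Q^{-\alpha-1}$.

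Restricting to these entries and taking the complex span of the image of $\mathcal U$ can only decrease distances. Lemma 10(a) and (12) yield
$$(N'-L-1)\,Q^{-\alpha-1}\lesssim\varepsilon.$$
Take $Q=c\,(\varepsilon^{-1}\log(1/\varepsilon))^{1/\alpha}$ with $c$ small. Then $N'Q^{-\alpha-1}$ exceeds a large multiple of $\varepsilon$. Hence $L+1\ge N'/2\gtrsim\varepsilon^{-1/\alpha}\log^{1+1/\alpha}(1/\varepsilon)$. ∎

### B.6 Proof of Lemma 7

Use the tasks $(\{x\},0)$ for $x\in X^{(g)}$, where $g=\lfloor c_1(\beta/\varepsilon)^{1/(2\nu)}\rfloor$. At least half have $D^-\le2\varepsilon$. Index these by $i=1,\dots,N$, write $\phi_i=\phi(x_i)$, and let $K$ be their kernel matrix. Then $N\asymp g^d$ and $K\succeq cN^{-\alpha}\mathbf I$, with constants independent of $c_1$. By choosing $c_1$ small, we can make $N^\alpha\varepsilon/\beta$ smaller than any given constant. Put $L_1=L+1$.

**Step 1: consequences of small loss.** We have $\Sigma_i=\mathbf I-\gamma\phi_i\phi_i^{\mathsf T}$, where $\gamma=\beta/(1+\beta)\ge1/2$. Let $H_i$ be the second moment of $q_i$. The operators
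$$A_i:=\frac{\mathbf I-H_i}\gamma=\phi_i\phi_i^{\mathsf T}-\gamma^{-1}\Sigma_i^{1/2}(\Gamma_i'+v_iv_i^{\mathsf T})\Sigma_i^{1/2}$$
span at most $L_1$ dimensions. Since $|\Sigma_i^{1/2}\phi_i|^2=(1+\beta)^{-1}$, Lemma 9(b) gives
$$\|A_i-\phi_i\phi_i^{\mathsf T}\|_F^2\lesssim\varepsilon,\qquad|A_i\phi_i-\phi_i|^2\lesssim\varepsilon/\beta.\tag{13}$$
Let $m=\lceil L_1^{1/d}\rceil$ and $F_i=A_i-\Pi_m\phi_i\phi_i^{\mathsf T}\Pi_m$. By Lemma 1, the $F_i$ lie in a space $\mathcal U$ with
$$\dim\mathcal U\lesssim L_1,\qquad\|F_i\|_F^2\lesssim\varepsilon+L_1^{-\alpha}.\tag{14}$$

**Step 2: removing the images of low frequencies.** For an integer $r\ge1$, the space
$$\mathcal Y=V_m+\operatorname{span}\{Fv:F\in\mathcal U,\ v\in V_r\}$$
has dimension at most $C_1L_1r^d$. If $L_1>N/(2C_1)$, then $L_1\gtrsim(\beta/\varepsilon)^{1/\alpha}$ and we are done. Otherwise take $r=\lfloor(N/(2C_1L_1))^{1/d}\rfloor$, so that $\dim\mathcal Y\le N/2$.

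Let $P$ project onto $\mathcal Y^\perp$, and put $\rho_i=\phi_i-\Pi_r\phi_i$. By the definition of $\mathcal Y$ and Lemma 1(b),
$$PA_i\phi_i=PF_i\rho_i,\qquad|\rho_i|^2\lesssim(L_1/N)^\alpha.\tag{15}$$

**Step 3: testing against the dual basis.** Let $\psi_1,\dots,\psi_N$ be the basis of $\operatorname{span}\{\phi_i\}$ dual to the $\phi_i$. Its Gram matrix is $K^{-1}\preceq CN^\alpha\mathbf I$. The operator $\sum_i\phi_i\psi_i^{\mathsf T}$ is the orthogonal projector onto this $N$-dimensional span. Therefore
$$\sum_i\langle P\psi_i,\phi_i\rangle\ge N-\dim\mathcal Y\ge N/2.$$
By (13), replacing $\phi_i$ with $A_i\phi_i$ changes the sum by at most $CN(N^\alpha\varepsilon/\beta)^{1/2}$. Fix $c_1$ so that this is at most $N/4$. Then (15) gives
$$\frac N4\le\sum_i\langle F_i,Z_i\rangle_F,\qquad Z_i=(P\psi_i)\rho_i^{\mathsf T}.\tag{16}$$

The Gram matrix of the $Z_i$ is the entrywise product of those of the $P\psi_i$ and the $\rho_i$. By Lemma 10(c) and (15), it is $\preceq CL_1^\alpha\mathbf I$. Lemma 10(b) gives
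$$\sum_i\|P_{\mathcal U}Z_i\|_F^2\lesssim L_1^{\alpha+1}.$$
Since $F_i\in\mathcal U$, we may replace $Z_i$ with $P_{\mathcal U}Z_i$ in (16). The Cauchy–Schwarz inequality and (14) then give $N^2\lesssim N(\varepsilon+L_1^{-\alpha})L_1^{\alpha+1}$, that is,
$$N\lesssim\varepsilon L_1^{\alpha+1}+L_1.$$
As $N\asymp(\beta/\varepsilon)^{1/\alpha}$ and $\beta\ge1$, we conclude that
$$L_1\gtrsim\min\big\{N,\ (N/\varepsilon)^{1/(\alpha+1)}\big\}\gtrsim\varepsilon^{-1/\alpha}\beta^{\frac1{\alpha(\alpha+1)}}.\qquad∎$$

### B.7 Proof of Proposition 1

For large $g$, the grid $X^{(g)}$ contains $N\asymp g^d$ disjoint runs of $n$ consecutive points along the first axis. Make each run a task, with outputs $y=(K+\beta^{-1}\mathbf I)\omega$ and
$$\omega_r=c_2\sqrt\beta\,(-1)^r\binom{n-1}r,\qquad0\le r<n.$$
Because $n-1>\nu$, its posterior mean satisfies
$$|\mu|^2=c_2^2\beta\sum_j\lambda_j\big|1-e^{2\pi\mathrm ij_1/g}\big|^{2(n-1)}\lesssim c_2^2\beta\sum_j\lambda_j\min\{1,\langle j\rangle/g\}^{2(n-1)}\lesssim c_2^2\beta g^{-2\nu}.$$
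The signal is thus $\lesssim c_2^2(\beta g^{-2\nu}+1)$. Fix $c_2$ so that (1) holds whenever $\beta g^{-2\nu}\le1$.

The runs are disjoint, so Lemma 1(c) shows that the Gram matrix of the $N$ means is $\succeq c\beta g^{-2\nu}\mathbf I$. Choose $g\asymp(\beta/\varepsilon)^{1/(2\nu)}$ with $C\varepsilon\le\beta g^{-2\nu}\le1$ and $C$ large. By Lemma 11 and (4), the means have average squared distance $\lesssim\varepsilon$ from a space of dimension at most $L+1$. Lemma 10(a) gives $L+1\ge N/2\gtrsim(\beta/\varepsilon)^{1/\alpha}$. ∎
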